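# The Price of Unwinding Proofs for Differentially Private Interactive Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Tschantz, Kaynar, and Datta verify differential privacy of probabilistic automata with *unwinding families*, which charge each step against a budget. A private automaton may need a large budget merely because of how it is written. We ask what budget is needed when it may be replaced by any automaton with the same observable behavior. We study systems that give one response per query. For $\epsilon$-private systems that answer $T$ queries, the worst case is exactly $(2T-1)\epsilon$, and finite automata with two data values approach it. The loss also appears in accuracy. For $T$ counting queries over a large domain and constant failure probability, the best maximum error with an unwinding proof of fixed budget $\beta$ is $(1+o(1))\,T\ln T/(2\beta)$, whereas privacy alone permits $O(T/\beta)$. If there are $k$ data values and their order between consecutive queries is irrelevant, a budget of $\epsilon+\ln(8kT)$ always suffices. For fixed $\epsilon$ and $T\ge C_\epsilon\ln^2(kT)$, this is optimal up to an additive $O(\log\log(kT))$, even for one-sided proofs with outcome-dependent charges. With no bound on $T$, some countable-state private system with one data value admits no finite budget in any implementation.

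## 1 Introduction

**Unwinding Proofs.** Differential privacy limits the effect of one data point on everything that a system ever outputs. Tschantz, Kaynar, and Datta [TKD11] formulate this requirement for probabilistic automata, under the name *differential noninterference*, and reduce it to conditions on single steps. Their proofs follow two runs, one with the extra data point and one without. At each step they match the possible successor states and subtract the discrepancy in probabilities from a budget. They prove that a budget of $\beta$ implies $\beta$-differential noninterference.

**Completeness up to Re-implementation.** The converse fails for a fixed automaton, because discrepancies at different steps can cancel [XCL14]. However, a designer who cannot verify a system can rewrite it, for instance by adding hidden state or drawing random values earlier. Such changes make refinement mappings complete under suitable conditions [AL91]. There is reason to hope for the same here: on any *one* pair of adjacent data sets, a private interactive mechanism can be rewritten to incur all of its leakage in a single step [VW21]. This leads to our question.

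> Does every private system have an implementation that unwinding can verify, and with what budget?

**Contributions.** We call the infimum of the budgets over all equivalent automata the *unwinding cost* of a system. We study it for *responsive* systems, which answer each query with exactly one response. Sections 2 and 3 give the definitions, and Section 4 gives a lower-bound technique that applies to all implementations at once.

In Section 5, we show that the worst-case cost of an $\epsilon$-private system answering $T$ queries is $(2T-1)\epsilon$ (Theorem 1). An automaton that simply records its history achieves this budget. Thus, in the worst case, no use of hidden state helps.

In Section 6, we let the designer change the behavior too, provided that the answers remain accurate. For counting queries over a large domain, independent geometric noise turns out to be asymptotically optimal among all automata with unwinding proofs, including the leading constant (Theorem 2). Its maximum error exceeds that of a known private mechanism by a factor of order $\ln T$.

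In Section 7, we identify a setting in which re-implementation helps a great deal. If there are $k$ data values and their order between queries is irrelevant, the cost is at most $\epsilon+\ln(8kT)$ (Theorem 3). For long interactions we match the leading term, even against a more liberal proof rule (Theorem 4). It follows that some private systems have infinite cost.

Sections 8 and 9 discuss related and future work. The appendices hold the proofs.

## 2 Background and Motivation

### 2.1 Automata and Differential Noninterference

We recall the model of [TKD11]. An automaton has countably many states and actions, and an initial state. Its inputs are data points in $D$ and queries in $Q$. Its outputs are responses in $R$ and hidden actions in $H$. A state accepts every input, or produces exactly one output, or has no transitions. Each enabled action determines one distribution over next states.

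A state is *$H$-disabled* if it produces no hidden action. We write $s\overset{a}{\Rightarrow}\nu$ if $\nu$ is the distribution of the first $H$-disabled state reached after performing $a$ from $s$. The outcome $\bot$ stands for never reaching one.

The data examiner sees only queries and responses. An automaton has *$\epsilon$-differential noninterference* if inserting one data point anywhere in a finite input sequence changes, by a factor of at most $e^\epsilon$, the probability that the visible trace has a prefix in any given set. It suffices to check single prefixes [TKD11, Appendix C]. For brevity, we call such an automaton *$\epsilon$-private*. Throughout, $\epsilon>0$.

### 2.2 Unwinding

**Definition 1 (Unwinding [TKD11]).** A *$\beta$-unwinding family* consists of relations $\mathcal R^b$ on $H$-disabled states and $\bot$, for $b\in[0,\beta]$, with the following property. If $x\mathrel{\mathcal R^b}x'$, then $x$ and $x'$ enable the same actions. Moreover, whenever $x\overset a\Rightarrow\nu$ and $x'\overset a\Rightarrow\nu'$, there are a *charge* $\delta\in[0,b]$ and a bijection $f:\mathsf{Supp}(\nu)\to\mathsf{Supp}(\nu')$ such that
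$$y\mathrel{\mathcal R^{b-\delta}}f(y)\quad\text{and}\quad|\ln\nu(y)-\ln\nu'(f(y))|\le\delta\qquad\text{for all }y\in\mathsf{Supp}(\nu).$$
The family *covers* a state $s$ and a data point $d$ if $s\overset d\Rightarrow\nu$ implies that $\nu(\bot)=0$ and $s\mathrel{\mathcal R^\beta}s'$ for all $s'\in\mathsf{Supp}(\nu)$.

We call an automaton *$\beta$-certified* if each reachable $H$-disabled state and each data point are covered by some $\beta$-unwinding family. Such an automaton is $\beta$-private [TKD11, Theorem 2].

### 2.3 Motivating Example System

Let a bit $x$ record whether any data point arrived before the first query. At that query, the system draws a hidden bit that equals $x$ with probability $e^\epsilon/(1+e^\epsilon)$. It answers each of $T$ queries with a copy of the hidden bit, flipped independently with probability $1/4$. An automaton that stores the hidden bit and forgets $x$ is $\epsilon$-certified.

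A second automaton never draws the hidden bit. It stores $x$ and its past responses, and samples each response from the correct conditional distribution. On alternating responses, this distribution returns to its initial value every two queries. Each return forces another charge, so this automaton needs a budget of at least
$$\left\lceil \frac T2\right\rceil\ln\frac{3e^\epsilon+1}{e^\epsilon+3}.$$

The examiner cannot distinguish the two automata. The large budget is therefore a defect of one implementation. We want to know when a large budget is forced by the behavior itself.

## 3 Modeling Re-implementation

### 3.1 Responsive Automata

Two automata with the same $D$, $Q$, and $R$ are *equivalent* if, on every finite input sequence, they give every visible prefix the same probability. This is the notion of behavior preserved by subroutine composition in [TKD11]. Equivalent automata may have unrelated state spaces.

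An automaton is *responsive* if, on every input sequence with queries $q_1,\dots,q_m$, its visible trace almost surely has the form $q_1r_1\cdots q_mr_m$. We write the input as $u_1q_1u_2q_2\cdots$ and call $u_t\in D^*$ the $t$th *batch*. Let $P(\vec r\mid\vec u,\vec q)$ be the probability of the first $t$ responses given the first $t$ batches and queries. A responsive automaton is $\epsilon$-private exactly when
$$P(\vec r\mid\vec u,\vec q)\le e^\epsilon\,P(\vec r\mid\vec u\,',\vec q)\tag{1}$$
whenever $\vec u$ and $\vec u\,'$ differ by one insertion or deletion.

A responsive automaton has *horizon $T$* if all responses after the $T$th equal one fixed value. It is *batch-symmetric* if $P$ depends on each batch only as a multiset. Equivalence preserves all of these properties.

### 3.2 Unwinding Cost

**Definition 2 (Unwinding Cost).** The *unwinding cost* $U(M)$ is the infimum of all $\beta$ such that some automaton equivalent to $M$ is $\beta$-certified. It is $\infty$ if there is no such $\beta$.

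Definition 1 requires a bijection, bounds ratios in both directions, and uses one charge for all outcomes of a step. The next definition drops all three restrictions.

**Definition 3 (Weak Unwinding).** A *weak* family is defined as in Definition 1, except that $f$ and $\delta$ are replaced by a distribution $\pi$ on pairs and charges $\delta(y,y')\in[0,b]$ satisfying
$$\sum_y\pi(y,y')=\nu'(y'),\qquad\sum_{y'}\pi(y,y')\,e^{-\delta(y,y')}\le\nu(y),\tag{2}$$
with $y\mathrel{\mathcal R^{b-\delta(y,y')}}y'$ on the support of $\pi$. We define *weakly $\beta$-certified* automata and the cost $U_{\rm w}(M)$ accordingly.

Taking $\pi(y,f(y))=\nu'(f(y))$ shows that $U_{\rm w}(M)\le U(M)$. A weak family addresses only one of the two directions of (1). We use weak families only in lower bounds, where this makes the conclusion stronger.

## 4 Shadow Proof Technique

Once hidden steps are skipped, a responsive automaton moves between *idle* states, which accept inputs, and *ready* states, which produce responses (Appendix A). A *run* is the sequence of these states. A data point takes one step. A query takes a *query step* to a ready state, followed by a step that emits the response.

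A certificate lets us accompany a real run with a fictitious run that lacks one data point.

**Lemma 1 (Shadows).** *Let $M$ be responsive and weakly $\beta$-certified, and let $\vec\imath\,'$ result from inserting one data point into $\vec\imath$. A run $X'$ on $\vec\imath\,'$ can be drawn with its true distribution, together with a possible run $X$ on $\vec\imath$, called its shadow, and a charge $\delta\ge0$ for each step of $X$. The construction does not look at future inputs, and it has the following properties.*

*(a) The two runs give the same responses, and the charges sum to at most $\beta$.*

*(b) For each initial segment $\xi$ of a run on $\vec\imath$, with $C$ the total charge of its steps,*
$$\mathbb E\big[e^{-C}\,\mathbf 1\{X\text{ begins with }\xi\}\big]\le\Pr\nolimits_{\vec\imath}\,[\xi].$$

*(c) Given the past, the distribution of the shadow's next state is within total variation distance $\mathbb E[\delta\mid\text{past}]$ of the distribution that $M$ prescribes.*

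*If $M$ is $\beta$-certified, the shadow and the charges can be taken to be functions of $X'$, and also:*

*(d) At a query step, the two idle states assign probabilities within a factor of $e^\delta$ to every set of responses.*

For a $\beta$-certified automaton we can iterate this construction. Suppose that each of $\vec\imath_1,\dots,\vec\imath_n$ adds one data point to the first batch of its predecessor, starting from $\vec\imath_0$. Draw a real run $X^n$ on $\vec\imath_n$, and let $X^{l-1}$ be the shadow of $X^l$. We call this pair *link $l$*. For segments that include the whole first batch, property (b) holds for $X^0$ with $C$ summed over all links (Appendix A).

All our lower bounds use the following *keyed experiment*. Fix functions $\chi_1,\dots,\chi_K:Q\to\{\pm1\}$ that are orthonormal under the uniform distribution on a finite set $Q$. For any $K$, the characters of a large enough group $\mathbb Z_2^m$ will do. Draw a *key* $j\in\{1,\dots,K\}$ and queries $q_1,\dots,q_T$ independently and uniformly. The data in the base input $\vec\imath_0$ is fixed. The real input adds $n$ data points determined by $j$, where $n=1$ if the automaton is only weakly certified. Let $S_t$ be the state of the last shadow just before query $t$.

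**Lemma 2 (Shadows Do Not Know the Key).** *Let $\varphi(s,q)\in[-1,1]$, and put $\hat\varphi(s,j)=\mathbb E_q[\varphi(s,q)\chi_j(q)]$. In a keyed experiment,*
$$\mathbb E\big[\varphi(S_t,q_t)\chi_j(q_t)\mid j,\text{past}\big]=\hat\varphi(S_t,j)\qquad\text{and}\qquad\mathbb E\big[\hat\varphi(S_t,j)^2\big]\le e^{n\beta}/K.$$

Thus, when $K$ is much larger than $e^{n\beta}$, the shadow is nearly uncorrelated with the key-dependent answer to a fresh query. Any such correlation in the real run must be paid for when that query arrives.

## 5 The Worst-Case Cost

**Theorem 1.** *Let $\epsilon>0$ and $T\ge1$.*

1. *Every responsive $\epsilon$-private automaton $M$ with horizon $T$ has $U(M)\le(2T-1)\epsilon$.*
2. *For every $\eta>0$, some finite responsive $\epsilon$-private automaton $M$ with horizon $T$, two data values, and two responses has $U(M)\ge(2T-1)\epsilon-\eta$.*

Appendix B holds the proof. For the upper bound, the automaton stores its history. The first query after an insertion costs $\epsilon$. Each later query costs $2\epsilon$, since both the numerator and the denominator of a conditional probability may change.

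For the lower bound, $n$ inserted data points encode a key. The first response tests whether a key is present, and passing the test costs about $n\epsilon$. After passing, the real run answers $q_t$ with $\chi_j(q_t)$, except with probability about $e^{-2n\epsilon}$. By Lemma 2, there is a run on which the shadow prefers the wrong answer every time. Each later query on that run costs about $2n\epsilon$. Dividing the total by $n$ gives the bound.

## 6 Accuracy of Certified Systems

### 6.1 Counting Queries

A designer may care about accuracy more than about reproducing a particular distribution. Let $|D|=k$, let the queries be the subsets of $D$, and let the responses form a countable set of reals. Write $q(u)$ for the number of data points of $u$ that lie in $q$.

A responsive automaton is *$(\alpha,p)$-accurate for $T$ queries* if, on every input $u\,q_1\cdots q_T$, it satisfies $\max_t|r_t-q_t(u)|\le\alpha$ with probability at least $1-p$.

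**Theorem 2.** *Let $\beta>0$ and $0<p\le1/2$. Below, $o(1)$ depends only on $T$ and vanishes as $T\to\infty$.*

1. *If $k\ge(T/p)^{2T}$, every responsive $\beta$-certified automaton that is $(\alpha,p)$-accurate for $T$ queries satisfies*
$$\beta\,(2\alpha+T+1)\ge(1-o(1))\,T\ln(T/p).$$
2. *For every $k$, some responsive $\beta$-certified automaton is $(\alpha,p)$-accurate for $T$ queries with*
$$2\alpha\beta\le(1+o(1))\,T\ln(T/p).$$

*In particular, for fixed $\beta$ and $k\ge(T/p)^{2T}$, the optimal error is $(1+o(1))\,T\ln(T/p)/(2\beta)$.*

The condition on $k$ allows data points of $O(T\log(T/p))$ bits. Appendix C holds the proof. Accuracy forces the real run to make a gross error with probability only about $p/T$ at most queries. Its shadow does not know the key, so on average these queries cost about $\ln(T/p)$ each.

### 6.2 Example: The $\ell_\infty$ Mechanism

Steinke and Ullman [SU15, Theorem 4.1 and its proof] analyze noise $Y\in\mathbb R^T$ with density proportional to $e^{-\epsilon\|y\|_\infty}$. Adding $Y$ to $T$ counts is $\epsilon$-private, and $\|Y\|_\infty$ has the gamma distribution with shape $T$ and mean $T/\epsilon$. Hence $\Pr[\|Y\|_\infty>x]\le2^Te^{-\epsilon x/2}$.

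Let $M_\infty$ draw $Y$ in advance, rounded to integers, and add coordinate $t$ to the count $q_t(u_1)$. This automaton is $\epsilon$-private and $(\alpha,p)$-accurate with
$$\alpha=\frac2\epsilon\Big(T\ln2+\ln\frac1p\Big)+\frac12.$$
For fixed $\epsilon$ and $p$ and a large domain, this beats every $\epsilon$-certified automaton by a factor of order $\ln T$.

Applying Theorem 2 with $p=2^{-T}$ also gives $U(M_\infty)\ge\epsilon T/10$ when $\epsilon\le1$, $T$ is large, and $k\ge(T2^T)^{2T}$. Thus a standard mechanism is within a constant factor of the worst case in Theorem 1.

## 7 Bounded Data Domains

### 7.1 A Logarithmic Budget Suffices

Theorem 1 encodes its keys in the order of a batch, and Theorem 2 encodes them in a large domain. Without these two sources of keys, the cost drops sharply.

**Theorem 3.** *Every responsive, batch-symmetric, $\epsilon$-private automaton $M$ with $k$ data values and horizon $T$ has*
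$$U(M)\le\epsilon+\ln(8kT).$$

The implementation adds geometric noise to the histogram of each batch and then forgets the true histogram. A data point is therefore charged only once. The responses come from a deconvolved version of $P$, which cancels the noise exactly. Appendix D shows that this version is nonnegative and does not depend on future batches.

### 7.2 A Logarithmic Budget Is Necessary

Put $\lambda=1-e^{-\epsilon}$.

**Theorem 4.** *Let $k$, $T$, and $m$ be positive integers with $m^2\le T/2$. Some finite, responsive, batch-symmetric, $\epsilon$-private automaton $M$ with $k$ data values, two responses, and horizon $T$ has*
$$U_{\rm w}(M)\ge\min\Big\{\frac{\lambda m}{8},\ \ln\frac{\lambda^2kT}{128\,m^2}\Big\}.$$

Here the key consists of the value and the arrival time of a single data point. The likelihood ratio performs a random walk with small steps inside $[e^{-\epsilon},e^\epsilon]$. A proof must pay either for the distance traveled or for telling the shadow the key. Appendix E proves the theorem and the following consequences.

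**Corollary 1.** *Let $L=\ln(kT)\ge1$, and suppose that $T\ge162L^2/\lambda^2$. Over the automata of Theorem 3, the suprema of both $U$ and $U_{\rm w}$ lie between*
$$L-2\ln L-4\ln(1/\lambda)-10\qquad\text{and}\qquad L+\epsilon+\ln8.$$

The leading term does not depend on $\epsilon$.

**Corollary 2.** *For every $\epsilon>0$, some responsive $\epsilon$-private automaton with one data value, two responses, and countably many states and queries has $U_{\rm w}(M)=U(M)=\infty$.*

## 8 Related Work

**Proof Techniques for Transition Systems.** The model and the proof rule come from [TKD11]. Xu, Chatzikokolakis, and Lin [XCL14] recast the rule as a pseudometric and improve it by amortization, which lets discrepancies cancel. Chistikov, Murawski, and Purser [CMP18] give bisimilarity distances for approximate privacy. These works analyze a given automaton. We know of no earlier lower bound on the unwinding budget that holds over all equivalent automata.

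Our lower bounds do not apply to amortized accounting. Indeed, in the history automaton of Appendix B, the signed sum of the log-ratios always stays in $[-\epsilon,\epsilon]$.

**Couplings and Alignments.** Definition 3 borrows from approximate liftings [BKOZ12] and from randomness alignments with outcome-dependent costs [ZK17]. We do not give a formal translation from either system. The pointwise equality rule of [BGG+16] chooses a coupling after fixing the entire output, so it falls outside our setting.

**Interaction and Composition.** Vadhan and Wang [VW21, Theorem 1.10] show that a pure private interactive mechanism, restricted to one adjacent pair, is a post-processing of randomized response. Our lower bounds arise because one automaton must serve all pairs.

Joseph, Mao, Neel, and Roth [JMNR19] measure how far the sum of per-round parameters exceeds the true privacy of a local protocol. They relate this ratio to the power of full interactivity. Privacy filters choose per-round budgets adaptively [RRUV16] and individually [FZ21]. In our setting, charges may also depend on hidden state and on the pair of inputs being compared.

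**Borrowed Ideas.** Lemma 2 combines the packing argument [HT10] with random parity queries, which [DMNS06] use to separate interactive from non-interactive privacy. The initial test in Theorem 1 resembles propose-test-release [DL09].

Gupte and Sundararajan [GS10] characterize the post-processings of the geometric mechanism [GRS09] for one count by a three-term inequality. Theorem 3 uses the same inverse operator, applied to all counts of all batches. The gap between independent noise and $\ell_\infty$ noise is due to [SU15]. Theorem 2 extends that gap from independent noise to every certified automaton.

## 9 Future Work

The lower bounds in Theorems 1 and 2 use the fact that one charge covers all outcomes of a step. For weak unwinding with unrestricted data, we only place the worst-case cost between $\lambda\lfloor\sqrt{T/2}\rfloor/8$ and $(2T-1)\epsilon$. We also have not determined the cost of batch-symmetric systems throughout the range in which $T$ is below the threshold of Corollary 1.

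The system in Corollary 2 is infinite, and our upper bounds make no attempt to save states. We leave open whether every *finite* private automaton with unbounded horizon has finite unwinding cost.

## Appendix A: Runs and Shadows

### A.1 The Shape of Runs

Let $M$ be responsive. Suppose that, with positive probability, a query is not followed by a ready state. Ending the input at that query then produces a trace with a missing response.

Suppose instead that, with positive probability, $M$ fails to reach an idle state initially, after a data point, or after a response. Then it either emits an extra response or fails to read a query appended to the input consumed so far. Each case contradicts responsiveness, so runs have the shape described in Section 4.

### A.2 Proof of Lemma 1

Fix in advance a covering family for each reachable $H$-disabled state and data point. For each family, index, related pair, and action, also fix a witness for Definition 3.

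Before the insertion, let $X=X'$ and charge nothing. When $X'$ reads the extra point $d$ in state $s$, it moves to some $s'$, while $X$ stays at $s$. The family covering $s$ and $d$ gives $s\mathrel{\mathcal R^\beta}s'$. At each later step, draw the next pair $(y,y')$ from the witness $\pi$, charge $\delta(y,y')$, and lower the index by that amount.

By (2), $X'$ has its true distribution and every move of $X$ has positive probability in $M$. Related ready states produce the same response, and the index stays nonnegative. This proves (a).

We prove (b) by induction on $\xi$. It holds with equality before the insertion, and the insertion changes neither side. If $\nu$ is the next transition from the last state of $\xi$, then the inequality in (2) gives
$$\mathbb E\big[e^{-C-\delta}\mathbf 1\{X\text{ begins with }\xi y\}\big]\le\mathbb E\big[e^{-C}\mathbf 1\{X\text{ begins with }\xi\}\big]\,\nu(y)\le\Pr\nolimits_{\vec\imath}\,[\xi y].$$

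For (c), both $\nu$ and the first marginal of $\pi$ dominate the measure $y\mapsto\sum_{y'}\pi(y,y')e^{-\delta(y,y')}$. Their distance is therefore at most $\mathbb E_\pi[1-e^{-\delta}]\le\mathbb E_\pi[\delta]$.

If $M$ is $\beta$-certified, we use the bijections of Definition 1, so that $y=f^{-1}(y')$. Since $f$ preserves responses, summing its ratio bound over ready states proves (d). ∎

In the certified case, (b) for link $l$ says that
$$\sum_{\xi'\text{ with shadow }\xi}\Pr\nolimits_{\vec\imath_l}[\xi']\,e^{-C_l(\xi')}\le\Pr\nolimits_{\vec\imath_{l-1}}[\xi],$$
where $C_l$ is the charge on that link and the segments end at corresponding points. Applying this for $l=n,\dots,1$ proves (b) for a chain.

### A.3 Proof of Lemma 2

The construction does not look ahead, so $q_t$ is independent of the key and the past. This gives the first claim.

Let $\mu$ be the true distribution of the state before query $t$ on the base input, averaged over the queries. It does not depend on $j$. The total charge is at most $n\beta$, so (b) gives $\Pr[S_t=s\mid j]\le e^{n\beta}\mu(s)$. Bessel's inequality gives $\sum_j\hat\varphi(s,j)^2\le1$. Hence
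$$\mathbb E\big[\hat\varphi(S_t,j)^2\big]\le\frac{e^{n\beta}}K\sum_s\mu(s)\sum_j\hat\varphi(s,j)^2\le\frac{e^{n\beta}}K.\qquad∎$$

## Appendix B: Proof of Theorem 1

### B.1 The Upper Bound

The *history automaton* stores all batches, queries, and responses so far, and has only histories of positive probability as states. On query $t$, it selects $r_t$ with probability
$$\frac{P(r_{\le t}\mid u_{\le t},q_{\le t})}{P(r_{<t}\mid u_{<t},q_{<t})}.$$
Its other steps are deterministic. These quotients telescope, so it is equivalent to $M$.

Consider two states that agree except for one inserted data point. Let $h$ be the number of the first $T$ queries still to come. Define the *need* of the pair to be $(2h-1)\epsilon$ if $h\ge1$ and no query has followed the insertion. Otherwise, define it to be $2h\epsilon$. Let $\mathcal R^b$ contain the pairs whose need is at most $b$.

Deterministic steps, including queries after the $T$th, take charge $0$ and do not increase the need. At one of the first $T$ queries, match the successors that have equal responses. By (1), this is a bijection between the supports. The numerators above are within a factor of $e^\epsilon$, as are the denominators. At the first query after the insertion, the denominators are equal. So a charge of $\epsilon$ suffices at that query and $2\epsilon$ suffices afterwards, which is exactly the decrease in need.

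Every need is at most $(2T-1)\epsilon$, so this family covers all states and data points.

### B.2 The System for the Lower Bound

Put $a=(1-e^{-\epsilon})2^{1-T}$ and $\Lambda=T4^T/a$. Choose integers
$$n\ge T\ln(2\Lambda)/\eta\qquad\text{and}\qquad K\ge4^Te^{2T\epsilon n}/a.$$
Take $Q$ and $\chi_1,\dots,\chi_K$ as in Section 4, with $D=\{0,1\}$ and $R=\{\pm1\}$. Define the words
$$w_0=0^{nK},\qquad w_j=0^{nj}\,1^n\,0^{n(K-j)}\quad(1\le j\le K).$$

Let $\operatorname{dist}$ count insertions and deletions. Then $\operatorname{dist}(w_0,w_j)=n$. For $1\le j<j'$, a common subsequence of $w_j$ and $w_{j'}$ has length at most $nK$. This is clear if it contains no $1$, and otherwise its length is at most $nj+n+n(K-j')$. Hence $\operatorname{dist}(w_j,w_{j'})\ge2n$.

If the first batch $u$ has $\operatorname{dist}(u,w_j)<n$ for some $j\ge1$, then this $j$ is unique. We give $u$ the key $j$ and the *level* $\ell=n-\operatorname{dist}(u,w_j)$. All other batches have level $0$ and key $1$. One insertion changes the level by at most one, and it preserves the key if both levels are positive.

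At the first query, $M$ either draws a vector $z=(z_2,\dots,z_T)\in\{\pm1\}^{T-1}$ or rejects:

- the all-ones vector has probability $a\,e^{-\epsilon(n-\ell)}$;
- each other vector has probability $a\,e^{-\epsilon(n+\ell)}$;
- with the remaining probability, $M$ rejects.

If it rejects, all responses are $-1$. Otherwise, $r_1=1$ and $r_t=z_t\chi_j(q_t)$ for $2\le t\le T$. Later responses are $-1$, and later batches are ignored. Batches longer than $nK+2n$ have level $0$, so finitely many states suffice.

The rejection probability always lies in $[e^{-\epsilon},1]$. For a fixed key, every other response sequence changes its probability by a factor of $e^{\pm\epsilon}$ between adjacent levels. At level $0$, the distribution of responses does not depend on the key. Thus $M$ is $\epsilon$-private.

### B.3 The Lower Bound

Let an equivalent automaton be $\beta$-certified. We may assume that $\beta\le2T\epsilon$. Run the keyed experiment in which $\vec\imath_l$ has the first batch $0^{nj}1^l0^{n(K-j)}$ and no other data. The base input has level $0$, and the real input has level $n$.

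Let $C_1$ be the charge up to and including the first query step, and let $\Delta_t$ be the charge of query step $t$. Both are summed over all links. Then
$$C_1+\sum_{t=2}^T\Delta_t\le n\beta.\tag{3}$$

Let $A$ be the event $r_1=1$, so that $\Pr[A]\ge a$. Property (b) for chains gives $\mathbb E[e^{-C_1}\mathbf 1_A]\le e^{-\epsilon n}$. By Markov's inequality,
$$\Pr[A\text{ and }C_1<\epsilon n-\ln\Lambda]\le1/\Lambda.\tag{4}$$

For $t\ge2$, let $\theta^l_t$ be the probability that the state of $X^l$ before query $t$ answers $q_t$ with $-\chi_j(q_t)$. Since $X^n$ is a real run, equivalence gives $\mathbb E[\theta_t^n\mathbf 1_A]\le e^{-2\epsilon n}$. Thus
$$\Pr[A\text{ and }\theta^n_t>\Lambda e^{-2\epsilon n}]\le1/\Lambda.\tag{5}$$

Let $\varphi(s,q)\in\{\pm1\}$ be a most likely response of $s$ to $q$. Let $B_t$ be the event $\varphi(S_t,q_t)\ne\chi_j(q_t)$, which implies $\theta_t^0\ge1/2$. By Lemma 2, the probability of $B_t$ given the key and the past is $(1-\hat\varphi(S_t,j))/2$. This is at least $1/4$, except on an event of probability at most $4e^{n\beta}/K\le4a4^{-T}$.

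The probabilities $p_t=\Pr[A\cap B_2\cap\dots\cap B_t]$ therefore satisfy $p_1\ge a$ and $p_t\ge p_{t-1}/4-a4^{-T}$. It follows that
$$p_T\ge\Big(4-\frac43\Big)a4^{-T}>\frac T\Lambda.$$

So some outcome lies in $A\cap B_2\cap\dots\cap B_T$ and avoids the $T$ events in (4) and (5). On this outcome, applying (d) along the links gives
$$\Delta_t\ge\ln(\theta^0_t/\theta^n_t)\ge2\epsilon n-\ln(2\Lambda)\qquad(2\le t\le T).$$
By (3), $n\beta\ge(2T-1)\epsilon n-T\ln(2\Lambda)$. Our choice of $n$ gives $\beta\ge(2T-1)\epsilon-\eta$. ∎

## Appendix C: Proof of Theorem 2

For $j\in D$ and $q\subseteq D$, let $\chi_j(q)=1$ if $j\in q$, and let $\chi_j(q)=-1$ otherwise. These $k$ functions are orthonormal.

### C.1 The Lower Bound

Put
$$n=\lfloor2\alpha\rfloor+1,\qquad\eta=\frac1{\ln T},\qquad\gamma=\ln\frac{\eta T}{8p}.$$
Then $\gamma\ge(1-o(1))\ln(T/p)$. We take $T$ large enough that $\gamma>0$, $\eta<1/3$, and $\eta\sqrt T>8$. If $n\beta>T\ln(T/p)$, there is nothing to prove. Otherwise, $e^{n\beta}/k\le1/T$.

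Run the keyed experiment in which the first batch of $\vec\imath_l$ consists of $l$ copies of $j$ and there is no other data. Call a response *high* if it exceeds $n/2$, and *low* otherwise. Call it *wrong* if it is low when $\chi_j(q_t)=1$ or high when $\chi_j(q_t)=-1$. On the real input, a wrong response has error at least $n/2>\alpha$.

Let $\theta^l_t$ be the probability that the state of $X^l$ before query $t$ gives a wrong response to $q_t$. Let $\Delta_t$ be the charge of that query step, summed over all links.

**The real run is rarely wrong.** Splitting by the first wrong response,
$$\mathbb E\Big[\sum_t\theta^n_t\,\mathbf 1\{\text{no wrong response before }t\}\Big]\le p.$$
With probability at least $1/2$, no response is wrong. By Markov's inequality, the probability that this happens while $\sum_t\theta^n_t>4p$ is at most $1/4$. Thus
$$\Pr\Big[\sum_t\theta_t^n\le4p\Big]\ge\frac14.\tag{6}$$
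Call $t$ *good* if $\theta_t^n\le4p/(\eta T)=e^{-\gamma}/2$. On the event in (6), all but at most $\eta T$ indices are good.

**The charge at a good index.** Define $\Phi(\theta)$ as $\ln(2\theta)$ for $\theta\le1/2$ and $-\ln(2-2\theta)$ for $\theta\ge1/2$, clipped to $[-\gamma,\gamma]$. Note that $\Phi(1-\theta)=-\Phi(\theta)$. We claim that every good $t$ has
$$\Delta_t\ge\gamma+\Phi(\theta^0_t)-\beta.\tag{7}$$

- Case $\theta_t^0\le e^{-\gamma}/2$. The right side equals $-\beta$, so (7) holds.
- Case $e^{-\gamma}/2<\theta_t^0\le1/2$. Property (d) gives $\Delta_t\ge\ln(\theta^0_t/\theta^n_t)\ge\gamma+\Phi(\theta_t^0)$.
- Case $\theta^0_t>1/2$. Choose $l$ with $\theta_t^{l-1}>1/2\ge\theta_t^l$. By (d), links $l,\dots,n$ charge at least $\ln(\theta_t^{l-1}/\theta_t^n)\ge\gamma$. Links $1,\dots,l$ charge at least $\ln\frac{1-\theta^l_t}{1-\theta^0_t}\ge\Phi(\theta^0_t)$. Only link $l$ is counted twice, and it charges at most $\beta$.

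**The shadow has little advantage.** Let $\varphi(s,q)=\Phi(\Pr[s\text{ gives a high response to }q])/\gamma$, and let $Z_t=\varphi(S_t,q_t)\chi_j(q_t)$. Then $|Z_t|\le1$ and $\Phi(\theta_t^0)=-\gamma Z_t$.

By Lemma 2, the variables $Z_t-\hat\varphi(S_t,j)$ are martingale differences with variance at most $1$. Therefore
$$\mathbb E\Big|\sum_tZ_t\Big|\le\sqrt T+T\sqrt{e^{n\beta}/k}\le2\sqrt T.$$
It follows that $\Pr[\sum_tZ_t>\eta T]<1/4$, so some outcome of the event in (6) has $\sum_tZ_t\le\eta T$. Summing (7) over its good indices gives
$$n\beta\ge\gamma\sum_{t\text{ good}}(1-Z_t)-\beta T\ge(1-3\eta)\gamma T-\beta T.$$
Since $n\le2\alpha+1$, this proves part 1.

### C.2 The Upper Bound

*Geometric noise of rate $b$* takes the value $z\in\mathbb Z$ with probability proportional to $e^{-b|z|}$. Its absolute value exceeds $x\ge0$ with probability at most $2e^{-bx}$. Put $b_0=\beta/\sqrt T$ and $b_1=(\beta-b_0)/T$, where $T\ge2$.

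The automaton stores the histogram $x$ of the first batch and ignores later data. At the first query, it stores $v_0=\sum_dx_d+N_0$, where $N_0$ has rate $b_0$. At query $t\le T$, it draws $v_t=\sum_dx_d\chi_d(q_t)+N_t$, where $N_t$ has rate $b_1$, and responds with $(v_0+v_t)/2$. The noise variables are independent. Later responses are $0$.

Relate states that agree except that their histograms may differ by one point. Match successors with the same $v_0$ and $v_t$. The first query takes charge $b_0+b_1$, each of the next $T-1$ takes $b_1$, and all other steps take $0$. Placing a pair in $\mathcal R^b$ when its remaining charges total at most $b$ shows that the automaton is $\beta$-certified.

The error at query $t$ is $|N_0+N_t|/2$. By a union bound, with probability at least $1-p$ all errors are at most
$$\frac12\Big(\frac1{b_0}+\frac1{b_1}\Big)\ln\frac{2(T+1)}p\le(1+o(1))\frac{T\ln(T/p)}{2\beta}.\qquad∎$$

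## Appendix D: Proof of Theorem 3

Put $\beta=\epsilon+\ln(8kT)$, $\rho=e^{-\beta}$, and $c=\rho/(1-\rho)^2$. Let $g(z)=\frac{1-\rho}{1+\rho}\rho^{|z|}$ be the distribution of geometric noise of rate $\beta$. Direct calculation gives
$$g(z)-c\,\big(g(z+1)+g(z-1)-2g(z)\big)=\mathbf 1\{z=0\}.\tag{8}$$

Fix $t\le T$ together with $t$ queries and $t$ responses. By batch symmetry, $P(\vec r\mid\vec u,\vec q)$ is a function of the $kt$ counts that describe $\vec u$. Extend it to a function $F_t:\mathbb Z^{kt}\to[0,1]$ by replacing negative counts with $0$. By (1), changing one coordinate by one changes $F_t$ by a factor of at most $e^\epsilon$.

Let $\nabla_i^2$ be the central second difference in coordinate $i$. Define
$$G_t=\prod_{i=1}^{kt}(1-c\nabla_i^2)\,F_t,\qquad G_0=1.$$

**Nonnegativity.** If $|f|\le\kappa F_t$ pointwise, then $|\nabla^2_if|\le4e^\epsilon\kappa F_t$. Expanding the product gives
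$$|G_t-F_t|\le\big((1+4ce^\epsilon)^{kt}-1\big)F_t.$$
Since $\rho\le1/8$, we have $c\le64\rho/49$, and so $4ce^\epsilon kT\le32/49<\ln2$. Hence $0\le G_t\le2F_t$.

**Consistency.** We have $\sum_{r_t}F_t=F_{t-1}$, which does not depend on the counts of batch $t$. The $k$ operators for that batch leave such a function unchanged. Thus $\sum_{r_t}G_t=G_{t-1}$.

**The automaton.** Before query $t\le T$, the state holds the earlier queries and responses, the earlier noisy histograms $z_1,\dots,z_{t-1}\in\mathbb Z^k$, and the true histogram $x_t$ of the current batch.

On the query, the automaton forms $z_t$ by adding independent noise with distribution $g$ to each coordinate of $x_t$, and it erases $x_t$. It then selects $r_t$ with probability
$$G_t(z_1,\dots,z_t)\,/\,G_{t-1}(z_1,\dots,z_{t-1}).$$
We keep only states in which the denominator is positive. By nonnegativity and consistency, this is a distribution. After $T$ responses, the automaton ignores data and gives the fixed response of $M$.

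**Equivalence.** Given true counts $x$, the probability of the first $t$ responses is
$$\sum_{z\in\mathbb Z^{kt}}G_t(z)\prod_ig(z_i-x_i)=F_t(x).$$
To obtain the equality, move each operator $1-c\nabla_i^2$ onto $g$ and use (8). All sums converge absolutely because $F_t$ is bounded.

**The certificate.** Let every $\mathcal R^b$ contain equality. Let $\mathcal R^\beta$ also relate idle states that differ only by one point in the current histogram. Reading a data point preserves this relation at charge $0$.

On a query, the two successor distributions have the same support and are within a factor of $e^\beta$. The identity bijection with charge $\beta$ therefore leads to equal states. This family covers every state and data point. ∎

## Appendix E: Proofs for Section 7.2

### E.1 The System

Put $T_1=\lceil T/2\rceil$ and $K=kT_1$. Take $Q$ and $\chi_1,\dots,\chi_K$ as in Section 4. Identify keys with pairs $(d,\tau)\in D\times\{1,\dots,T_1\}$.

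The input has key $(d,\tau)$ if its first $T_1$ batches contain exactly one data point in total, with value $d$ and in batch $\tau$. Otherwise, it has no key.

The $m^2$ queries that follow the first $T_1$ are *tests*, and we now number them $t=1,\dots,m^2$. All other queries receive the response $1$. Without a key, the tests receive independent uniform signs.

With key $j$, the automaton keeps a counter $V$, starting at $V_0=0$:
$$V_t=\begin{cases}V_{t-1}+r_t\chi_j(q_t)&\text{if }|V_{t-1}|<2m,\\ V_{t-1}&\text{otherwise.}\end{cases}$$
Put $w=\lambda/(2m)$ and $W_t=1+wV_t$. The automaton selects $r_t\in\{\pm1\}$ with probability $W_t/(2W_{t-1})$. The two probabilities sum to one, and a sequence of $t$ test responses has probability $2^{-t}W_t$.

We have $W_t\in[1-\lambda,1+\lambda]\subseteq[e^{-\epsilon},e^\epsilon]$. An insertion after batch $T_1$ has no effect. For any other insertion, at most one of the two inputs has a key. So the automaton is $\epsilon$-private. It is also finite, responsive, and batch-symmetric, with horizon $T$.

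### E.2 Proof of Theorem 4

Let an equivalent automaton be weakly $\beta$-certified. Run the keyed experiment with no data in the base input and with the single point specified by $j$ in the real input.

Write $\mathbb E_0$ and $\Pr_0$ for independent uniform test responses. Then $\mathbb E_0[V_{t-1}^2]\le m^2$, so $\Pr_0[|V_{t-1}|=2m]\le1/4$. In the real run,
$$\mathbb E[r_t\chi_j(q_t)]=\mathbb E_0[W_t\,r_t\chi_j(q_t)]=w\Pr\nolimits_0[|V_{t-1}|<2m]\ge\frac{3\lambda}{8m}.$$

Let $\varphi(s,q)$ be the expected response of $s$ to $q$. Let $S_t$ be the shadow's state before test $t$, and let $\delta_t$ be the charge of that query step. The shadow also emits $r_t$. By Lemma 1(c), the expectation of $r_t$ given the key, the past, and $q_t$ differs from $\varphi(S_t,q_t)$ by at most twice the conditional expectation of $\delta_t$. Lemma 2 then gives
$$\mathbb E[r_t\chi_j(q_t)]\le\sqrt{e^\beta/K}+2\,\mathbb E[\delta_t].$$

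Summing over the tests and using Lemma 1(a), we obtain
$$\frac{3\lambda m}8\le m^2\sqrt{e^\beta/K}+2\beta.$$
If $\beta<\lambda m/8$, this forces $e^\beta>\lambda^2K/(64m^2)\ge\lambda^2kT/(128m^2)$. ∎

### E.3 Proofs of the Corollaries

For Corollary 1, take $m=\lceil8L/\lambda\rceil\le9L/\lambda$, so that $m^2\le T/2$. The first term of the minimum in Theorem 4 is at least $L$. The second is at least
$$L-2\ln L-4\ln(1/\lambda)-\ln(128\cdot81),$$
and $\ln(128\cdot81)<10$. Theorem 3 and $U_{\rm w}\le U$ give the upper bound. ∎

For Corollary 2, let $M_T$ be the automaton just constructed with $k=1$, for each sufficiently large $T$. Define $M$ with query set $\mathbb N$ as follows. It ignores data before its first query and answers that query with $1$. If the query names a sufficiently large $T$, it then behaves as $M_T$, reading later queries modulo the size of the query set of $M_T$. Otherwise, it always answers $1$.

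The automaton $M$ is responsive and $\epsilon$-private. For every $T$ that is sufficiently large, the argument of Appendix E.2 applies to any automaton equivalent to $M$, with the fixed query $T$ placed before both inputs. Thus
$$U_{\rm w}(M)\ge\ln T-2\ln\ln T-4\ln(1/\lambda)-10$$
for all large $T$, and so $U_{\rm w}(M)=U(M)=\infty$. ∎
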